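# An Elementary VC-dimension Bound for 3D Object Localization from Perspective Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Lindenbaum and Ben-David showed that the extended boundaries of the perspective views of a semi-algebraic object of degree $(k,m)$ form a class of VC-dimension $O(\log km)$. Their proof rests on quantifier elimination and on Milnor's bound for the number of connected components. We give a short proof that uses neither. A shattering involves only finitely many poses, so the sets involved may be altered freely away from these poses. After such an alteration, one fact of linear algebra both removes the quantifier and does the counting. The proof is self-contained, and lowers the leading constant from 712 to 36.

## Introduction

We consider here the number of image features needed to localize a known 3D object. In (Lindenbaum and Ben-David 94) this number is bounded through the VC-dimension of a class $C_{3D}^{project}(V)$, whose members are the thickened contours of the object $V$ in its various poses. The main theorem of that paper (its Theorem 2) states that the dimension is $O(\log km)$ when $V$ is specified by $k$ polynomials of degree at most $m$. The asymptotic bound given there is $712\log(km)$. We prove that

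$$\mathrm{VCdim}\big(C_{3D}^{project}(V)\big)\le 40\log(km)+377 \tag{1}$$

for all $k,m\ge1$. Logarithms are to base 2.

The difficulty lies in an existential quantifier: an image point belongs to a concept if *some* contour point in space projects near it. The usual remedy is to describe the corresponding set of poses by a quantifier-free formula. Much less is needed. It suffices to have a set that is correct at finitely many poses, together with one polynomial that vanishes on its boundary and at none of those poses. A single determinant provides this polynomial.

The original proof combines cylindrical decomposition (Collins 75) with a theorem of Milnor (Milnor 64). The shortest derivation known to us follows (Goldberg and Jerrum 95), and combines singly exponential quantifier elimination (Renegar 92; Basu et al. 96) with a count of sign patterns (Warren 68). The same combination is used for the semi-algebraic bounds in (Filmus et al. 26). That derivation is brief only because it quotes these two theorems. The proof below quotes nothing beyond elementary analysis and linear algebra. It also does without the machinery behind those theorems: cell decompositions, infinitesimals, sign determination at algebraic points, and the theorems of Sard and Bézout.

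The individual devices are not new. Adding high pure powers to a polynomial, so that its critical values become eigenvalues of a matrix, is the method of (Hanzon and Jibetean 03). Such deformations appear earlier, as one step in elimination algorithms (Canny 90; Renegar 92; Basu et al. 96), and recently in (Meiburg 26). Relaxing sign conditions with two thresholds follows (Gabrielov and Vorobjov 09). Perturbing inequalities while preserving finitely many witnesses is a familiar step in applying Warren's theorem, as in (Goldberg and Jerrum 95). Critical values of a projection are used to partition a parameter space in (Basu and Vorobjov 07). Multiplying the boundary equations and comparing a count of regions with $2^N$ is the plan of Lindenbaum and Ben-David. Our contribution is to combine these devices so that both quoted theorems become unnecessary.

The paper has two parts. The first recalls the concept class, and the second bounds its VC-dimension.

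## The VC-dimension and semi-algebraic objects

**Definition 1:** A class $\mathcal K$ of sets *shatters* a finite set $S$ if every subset of $S$ equals $C\cap S$ for some $C\in\mathcal K$. The *VC-dimension* of $\mathcal K$ is the supremum of the sizes of the sets it shatters.

**Definition 2:** A set is *specified* by real polynomials $g_1,\dots,g_l$ if membership in it depends only on their signs, taken in $\{-,0,+\}$. It is *semi-algebraic of degree $(k,m)$* if it is specified by $k$ polynomials of degree at most $m$.

The degree of a polynomial always means its total degree in all of its variables.

## Localization - The class of projected objects

We recall the model of (Lindenbaum and Ben-David 94). Let $V\subseteq\mathbb R^3$ be specified by $f_1,\dots,f_k$, of degree at most $m$.

### Poses and their projections

A pose is a vector $t$ in a set $T\subseteq\mathbb R^9$. It lists the translation $\tau$, and the sines and cosines of the Euler angles, of the inverse rigid motion $s\mapsto Rs+\tau$. The entries of $R$ have degree at most 3 in $t$. The moved object $V_t$ is specified by the polynomials

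$$F_j(s,t)=f_j(Rs+\tau).$$

The camera has focal point $o=(0,0,-a)$, and maps a point $s$ with $s_3\ne-a$ to

$$proj(s)=\frac{a}{s_3+a}\,(s_1,s_2).$$

### The contours

The contour generator $G(V_t)$ consists of edge points, where $F_i=F_j=0$ for some $i\neq j$, and of occluding points, where $F_j=E_j=0$ for some $j$. Here

$$E_j(s,t)=(s-o)\cdot\nabla_sF_j(s,t).$$

Further sign conditions on these polynomials may be imposed to keep only the relevant parts of the surfaces. We use only the property on which the original proof relies:

> The set $\{(s,t)\mid s\in G(V_t)\}$ is specified by $2k$ polynomials of degree at most $8m$.

(The $F_j$ and $E_j$ in fact have degree at most $4m$.) The same sign conditions define $G(V_t)$ for every $t\in\mathbb R^9$. No smoothness, boundedness or general position is assumed.

### The extended boundary as a projection

For a fixed $\Delta>0$, the concept class is $C_{3D}^{project}(V)=\{C_t\mid t\in T\}$, where

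$$C_t=\{x\in\mathbb R^2\mid \exists s\in G(V_t)\ \text{ s.t. }\ \|x-proj(s)\|<\Delta\}.$$

The distance condition is equivalent to an inequality that is quadratic in $s$,

$$\|(s_3+a)x-a(s_1,s_2)\|^2<\Delta^2(s_3+a)^2, \tag{2}$$

which also excludes $s_3=-a$. Let $W_x\subseteq\mathbb R^3\times\mathbb R^9$ be the set of pairs $(s,t)$ that satisfy (2) and $s\in G(V_t)$. Writing $\pi(s,t)=t$, we have

$$x\in C_t\iff t\in\pi(W_x). \tag{3}$$

The set $W_x$ is specified by polynomials whose degrees sum to at most $16km+2$.

## Bounding the VC-dimension

Given the finitely many poses that shatter a set of $N$ points, we proceed as follows:

- We replace each $W_x$ by an open set whose boundary satisfies one polynomial equation.
- We do the same for its projection. Neither replacement affects (3) at the given poses.
- From the resulting $N$ equations we build a polynomial with at least $2^N$ critical points.

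The last two steps rely on the same lemma.

### Critical points of polynomials led by pure powers

**Lemma 1** *Let $r\ge1$ and $p\ge2$, and let*

$$P(s,t)=s_1^p+\dots+s_r^p-q(s,t),\qquad \deg q<p,$$

*where $t$ is a possibly empty list of parameters. Call $(s,t)$ critical if $\nabla_sP(s,t)=0$.*

*(a) For each $t$, at most $p^r$ points $(s,t)$ are critical.*

*(b) There is a polynomial $\chi(z,t)$, monic in $z$ and of degree less than $(r+1)p^{r+1}$, such that $\chi(P(s,t),t)=0$ at every critical point.*

**Proof:** Let $b(s)$ be the column vector of the $L=(p-1)^r$ monomials in $s$ whose exponents are all at most $p-2$. At a critical point,

$$s_j^{p-1}=\frac1p\,\frac{\partial q}{\partial s_j}\qquad(j=1,\dots,r),$$

and the right side has degree less than $p-1$. Thus a monomial divisible by some $s_j^{p-1}$ may be replaced by terms of lower degree. By repeating this, we find that every polynomial in $(s,t)$ agrees, on the critical set, with a combination of the entries of $b(s)$ whose coefficients are polynomials in $t$. The degree does not increase in the process.

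(a) Fix $t$, and take any finite set $Z$ of points $s$ with $(s,t)$ critical. Every real function on $Z$ is the restriction of a polynomial, and hence a linear combination of the $L$ entries of $b$. Therefore $|Z|\le L\le p^r$.

(b) Reducing each entry of $P\,b$ gives an $L\times L$ matrix $M(t)$, with polynomial entries of degree at most $(r+1)p$, such that

$$P(s,t)\,b(s)=M(t)\,b(s)$$

at every critical point. One entry of $b(s)$ is 1, so $P(s,t)$ is an eigenvalue of $M(t)$. Take $\chi(z,t)=\det(zI-M(t))$. Its degree is at most $(r+1)pL<(r+1)p^{r+1}$. $\square$

### Relaxing the sign conditions

In the next two lemmas, $T_0\subset\mathbb R^9$ is finite, and $W\subseteq\mathbb R^3\times\mathbb R^9$ is specified by polynomials $g_1,\dots,g_l$ whose degrees sum to at most $d$.

**Lemma 2** *There are an open set $U\subseteq\mathbb R^3\times\mathbb R^9$, on which $s$ is bounded, and a polynomial $Q$ of degree at most $4d+2$, such that*

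$$\pi(U)\cap T_0=\pi(W)\cap T_0,\qquad Q=0\text{ on }\partial U,\qquad Q\text{ has no zero in }U.$$

**Proof:** Let $\Sigma\subseteq\{-,0,+\}^l$ be the set of sign vectors that defines $W$. For each $t\in\pi(W)\cap T_0$ fix a witness $(s,t)\in W$. Choose $\rho>0$ larger than $\|s\|$ at every witness, and $\epsilon>0$ smaller than every nonzero value of any $|g_j|$ at a witness. For $0<\eta<\epsilon$ put

$$I_-=(-\infty,-\epsilon),\qquad I_0=(-\eta,\eta),\qquad I_+=(\epsilon,\infty),$$

$$U_\eta=\bigcup_{\sigma\in\Sigma}\{(s,t)\mid \|s\|<\rho\ \text{ and }\ g_j(s,t)\in I_{\sigma_j}\text{ for all }j\}.$$

This set is open and contains every witness.

Conversely, suppose that a fixed $t$ lies in $\pi(U_\eta)$ for a sequence of values $\eta\to0$. Along a subsequence, the corresponding points $s$ share one vector $\sigma\in\Sigma$ and converge. At the limit, $g_j$ is at most $-\epsilon$, equal to $0$, or at least $\epsilon$, according as $\sigma_j$ is $-$, $0$ or $+$. Hence $t\in\pi(W)$. Since $T_0$ is finite, a sufficiently small $\eta$ gives $\pi(U_\eta)\cap T_0=\pi(W)\cap T_0$.

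Take $U=U_\eta$ for this $\eta$, and

$$Q=(\rho^2-\|s\|^2)\prod_{j=1}^l(g_j^2-\epsilon^2)(g_j^2-\eta^2).$$

No factor vanishes in $U$. Near a point where $Q\ne0$, every inequality defining $U$ keeps its truth value, so such a point is not in $\partial U$. $\square$

### One equation in the parameter space

**Lemma 3** *Let $p=8d+6$. There are an open set $K\subseteq\mathbb R^9$ and a polynomial $h$ of degree less than $4p^4$, such that*

$$K\cap T_0=\pi(W)\cap T_0,\qquad h=0\text{ on }\partial K,\qquad h\text{ has no zero in }T_0.$$

**Proof:** Take $U$ and $Q$ from Lemma 2, and put

$$P(s,t)=s_1^p+s_2^p+s_3^p-\lambda\,Q(s,t)^2.$$

As $p$ is even, $P\ge0$ on $\partial U$. Fix one point of $U$ above each $t\in\pi(U)\cap T_0$. Since $Q\ne0$ at these finitely many points, we may choose $\lambda$ so large that $P<-1$ at all of them.

We have $\deg Q^2<p$, so Lemma 1(b) provides a polynomial $\chi$. For each $t\in T_0$, the monic polynomial $\chi(\cdot,t)$ has finitely many roots. Choose $c\in(-1,0)$ different from all these roots, and set

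$$h(t)=\chi(c,t),\qquad K=\pi\big(U\cap\{P<c\}\big).$$

Then $\deg h<4p^4$, and $h$ has no zero in $T_0$. The set $K$ is open and satisfies $\pi(U)\cap T_0\subseteq K\subseteq\pi(U)$, so $K\cap T_0=\pi(W)\cap T_0$.

It remains to show that $h(t)=0$ for $t\in\partial K$. Take points $(s^{(\nu)},t^{(\nu)})\in U\cap\{P<c\}$ with $t^{(\nu)}\to t$. Since $s$ is bounded on $U$, a subsequence converges to a point $(s,t)\in\overline U$ with $P(s,t)\le c<0$. This point cannot be in $\partial U$, so it is in $U$.

On the other hand $t\notin K$, because $K$ is open. This means that $P(s',t)\ge c$ whenever $(s',t)\in U$. Therefore $s$ is a local minimum of $P(\cdot,t)$, with value exactly $c$. By Lemma 1(b), $h(t)=\chi(P(s,t),t)=0$. $\square$

### Counting the poses

**Theorem 1** *For every semi-algebraic set $V\subseteq\mathbb R^3$ of degree $(k,m)$, the bound (1) holds. In particular, for $km\ge2$,*

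$$\mathrm{VCdim}\big(C_{3D}^{project}(V)\big)=O(\log km).$$

*As $km\to\infty$, the dimension is at most $(36+o(1))\log(km)$.*

**Proof:** Suppose that $x_1,\dots,x_N$ are shattered, with $N\ge1$. For each $A\subseteq\{1,\dots,N\}$ choose a pose $t_A$ such that $x_i\in C_{t_A}$ exactly when $i\in A$. Let $T_0$ be the set of these poses.

Apply Lemma 3 to each $W_{x_i}$, with $d=16km+2$ and $p=128km+22$, to obtain $K_i$ and $h_i$. By (3), $t_A\in K_i$ exactly when $i\in A$. Moreover $t_A\notin\partial K_i$, since $h_i(t_A)\ne0$. Hence $t_A$ lies in the open set

$$O_A=\bigcap_{i\in A}K_i\ \cap\ \bigcap_{i\notin A}\big(\mathbb R^9\setminus\overline{K_i}\big).$$

These $2^N$ sets are pairwise disjoint. Their boundaries lie in $\bigcup_i\partial K_i$, where the product $H=h_1\cdots h_N$ vanishes.

The even number $e=8Np^4$ exceeds $\deg H^2$. Put

$$\Phi(t)=t_1^e+\dots+t_9^e-\mu\,H(t)^2,$$

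with $\mu$ so large that $\Phi<0$ on $T_0$. This is possible because $H$ has no zero in $T_0$.

Since $\Phi(t)\to\infty$ as $\|t\|\to\infty$, it attains a minimum on each $\overline{O_A}$. The minimum is negative, whereas $\Phi\ge0$ on $\partial O_A$. So every $O_A$ contains a critical point of $\Phi$. Lemma 1(a), with nine variables and no parameters, now gives

$$2^N\le(8Np^4)^9. \tag{4}$$

Using $p\le150km$ and $36\log150<261$, we obtain

$$N\le36\log(km)+9\log N+288. \tag{5}$$

The function $9\log N-N/10$ is largest at $N=90/\ln2$, where it is less than 51. Thus $0.9N\le36\log(km)+339$, which implies (1). Substituting (1) into the term $9\log N$ of (5) gives the asymptotic bound. $\square$

## Conclusion

The logarithmic VC-dimension bound for localization from a perspective image follows from compactness and from one reduction of monomials. The reduction is used twice: in the three space variables it gives an equation for the boundary of a projection, and in the nine pose variables it bounds the number of regions. The sample size estimates of Lindenbaum and Ben-David may therefore be applied with (1) as the bound on the dimension.

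The particular dimensions played no role. Suppose that membership in a class with $n$ real parameters is expressed by $r\ge1$ existential quantifiers, followed by sign conditions on polynomials whose degrees sum to at most $d$. The same argument shows that the size $N\geq1$ of a shattered set satisfies $2^N\le\big(2(r+1)N(8d+6)^{r+1}\big)^n$.
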